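# The Optimal Error Rate for On–Off Signals in Correlated Noise, from White to 1/f

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A two-state Markov signal, with amplitude $a$ and mean dwell times of order $L$, is observed in Gaussian noise with spectral density $g$. All parameters are known, and we ask how rarely the state can be misclassified. For spectra between white and $1/f$, in the sense of two monotonicity conditions, and for bounded signal-to-noise ratio, the logarithm of the optimal error rate is given by an explicit integral over the spectrum. The formula is uniform in $a$, $L$ and $g$. It is exact apart from an additive constant and arbitrarily small relative changes in the amplitude and in the integral, and it is attained by a multiscale classifier. When $g(\xi)\sim h/\xi$ at the origin there are two phase transitions as $L\to\infty$. The error rate stays bounded away from 0 if $a^2<2\pi h$, decays as a power of $L$ that varies with $a$ if $2\pi h<a^2<8\pi h$, and is $L^{-1+o(1)}$ for larger amplitudes. In $1/f$ noise, soft wavelet thresholding with any non-random thresholds, translation invariant or not, has mean-squared error bounded away from 0 at every fixed amplitude.

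*Keywords*: CHANGE-POINTS; ERROR EXPONENT; FLICKER NOISE; HIDDEN MARKOV MODEL; ION CHANNELS; LEVEL-DEPENDENT THRESHOLDING; LONG-RANGE DEPENDENCE; PHASE TRANSITION

## 1. INTRODUCTION

### 1.1. *On–Off Signals in Correlated Noise*

Consider observations

$$Y_t=a\theta_t+z_t,\qquad t\in\mathbb Z, \tag{1}$$

where $\theta_t$ switches at random between 0 and 1 and $z_t$ is correlated Gaussian noise. This is the basic model for the current through an ion channel, and it provides the main example of Johnstone and Silverman (1997). They applied level-dependent wavelet thresholding, rounded the estimate and counted the misclassified points. Their best variant misclassified 2.3% of the points, against 2.0% for an algorithm designed by physiologists.

Their theory concerns squared error over smoothness classes, and so leaves open two questions that the example raises. What is the smallest error rate that any method can achieve in noise of a given colour? Does thresholding come close to it?

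These questions matter most when the memory is very long. The simulations of Johnstone and Silverman use $1/f^{0.9}$ noise. Steps must also be found in $1/f$ noise in nanopore recordings (Smeets *et al.*, 2008) and in geodetic series (Williams, 2003).

### 1.2. *A Formula for the Error Rate*

Suppose that $\theta$ is a Markov chain with mean dwell times of order $L$, and let $\varepsilon^*$ be the smallest attainable probability of misclassifying $\theta_0$. Define

$$I(\xi)=\frac{a^2}{\pi\xi\,g(\xi)},\qquad 
\rho(I)=\begin{cases}0 & I\le 2,\\ \{\sqrt{I/2}-1\}^2 & 2\le I\le 8,\\ 1 & I\ge 8.\end{cases} \tag{2}$$

The function $I$ is the squared signal-to-noise ratio of a single step, per unit of log-frequency. Our main result is that

$$-\log\varepsilon^*\approx\int_{1/L}^{\pi}\rho\{I(\xi)\}\,\frac{d\xi}{\xi}, \tag{3}$$

in a sense made precise in theorem 1. It requires that $\xi g(\xi)$ be non-decreasing near 0, that $g$ be non-increasing up to a constant factor, and that $a^2/g$ be bounded. These conditions allow white noise, power laws $\xi^{\alpha-1}$ with $0\le\alpha\le1$, and mixtures of them.

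In $1/f$ noise $I$ is constant, and formula (3) gives a critical amplitude. Below it the error rate does not tend to 0, however long the dwell times. Above it the error rate decays polynomially, even though every wavelet coefficient has bounded signal-to-noise ratio. Theorem 2 shows that thresholding estimators do not share this behaviour.

### 1.3. *Earlier Work*

Minimax rates for wavelet methods under long memory were developed by Wang (1996) and Johnstone (1999). For a slowly switching chain in independent noise, see Khasminskii and Zeitouni (1996) on filtering, and Kaddouri and Ndaoud (2026) on classification. The latter work is more precise than ours in that case.

Under dependence, Lavielle and Moulines (2000) gave rates for least squares estimates of change-points. Enikeeva *et al.* (2020) found the detection boundary for one bump when the spectrum is continuous and positive. Methods for ion channels include those of Venkataramanan and Sigworth (2002) and Hotz *et al.* (2013). We know of no earlier determination of the optimal error exponent for a switching signal in noise at or near $1/f$.

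The two constants in $\rho$ have familiar origins. For a *single* singularity at an unknown position, a critical amplitude goes back to Davis and Monroe (1984), and the value 2 is the threshold in the multiplicative chaos of Kahane (1985). Arias-Castro *et al.* (2008) treated a related problem on trees. The middle branch of $\rho$ is the error exponent for orthogonal signals (Gallager (1968), chapter 8). Our lower bound combines the sphere packing argument of coding theory with a truncated second moment in the manner of Berestycki (2017), on a structure like that of Bacry and Muzy (2003).

The main new step is the upper bound. It shows that the exponent for an isolated jump can be attained when the number and positions of all the jumps are unknown. It draws on four ideas:

- block renormalization for inverse square interactions (Newman and Schulman, 1986; Duminil-Copin *et al.*, 2024);
- multiscale recovery from noisy differences (Abbe *et al.*, 2018);
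- fractional moments (Kahane and Peyrière, 1976);
- recursive soft decoding of parities (Hagenauer *et al.*, 1996; Arıkan, 2009).

Garban and Sepúlveda (2024) found a transition for a different reconstruction problem in a log-correlated field.

### 1.4. *Outline of the Paper*

Section 2 sets out the model and constructs the classifier. Section 3 states the main theorem and applies it to $1/f$ noise and to long-range dependence. Section 4 gives lower bounds for thresholding. Section 5 discusses what remains open, and all proofs are in Appendix A.

## 2. THE MODEL AND THE CLASSIFIER

### 2.1. *Basic Definitions and Notation*

Fix an integer $A\ge2$ and let $L\ge2$. The signal $\theta$ is a stationary Markov chain on $\{0,1\}$, and both of its switching probabilities lie in $[1/(AL),1/L]$. Such a chain is reversible, and each state has probability at least $1/(1+A)$.

The noise is Gaussian, has mean 0 and is independent of $\theta$. For a finitely supported sequence $b$, with $\hat b(\xi)=\sum b_te^{\mathrm it\xi}$,

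$$\operatorname{var}\Big(\sum b_tz_t\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat b(\xi)|^2g(\xi)\,d\xi. \tag{4}$$

The function $g$ is even, and is positive and finite on $(0,\pi]$. If it is not integrable, the data consist of those combinations $\sum b_tY_t$ for which the integral (4) is finite. For $1/f$ noise these are the contrasts, so the base line is unknown.

We put $\varepsilon^*=\inf P(\hat\theta_0\ne\theta_0)$. The infimum is over all rules, possibly randomized, which may use $a$, $g$ and the switching probabilities. By stationarity, $\varepsilon^*$ is also the least expected proportion of misclassified points.

### 2.2. *Independent Differences*

Given a bounded sequence $c_r\ge0$, define the *difference model*

$$D_{st}=\theta_t-\theta_s+(t-s)\,c_{t-s}^{-1/2}\,\zeta_{st},\qquad s<t. \tag{5}$$

The $\zeta_{st}$ are independent $N(0,1)$ variables, and pairs with $c_{t-s}=0$ are omitted. Put

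$$w(\xi)=\sum_{r\ge1}c_r\,r^{-2}\,|e^{\mathrm ir\xi}-1|^2 .$$

For $0\le\xi\le\pi$ we have the classical identity

$$\sum_{r\ge1}r^{-2}|e^{\mathrm ir\xi}-1|^2=\pi\xi-\xi^2/2. \tag{6}$$

Since $a^2/g(\xi)=\pi\xi I(\xi)$, the following lemma allows $c_r$ to play the role of $I(1/r)$.

*Lemma 1.*

(a) If $w\le a^2/g$, any finite collection of observations with the law (5) can be obtained by adding independently generated noise to the differences $(Y_t-Y_s)/a$.

(b) Suppose that $a^2/g\le w+\mu$ for a constant $\mu>0$, and that $\theta$ is known outside a finite set. Then $Y$ is no more informative than model (5) supplemented by independent $N(\theta_t,1/\mu)$ observations.

### 2.3. *Soft Decisions*

The *parity* of a block $[s,t]$ is $|\theta_t-\theta_s|$. Parities of adjacent blocks add modulo 2.

A *soft decision* on a binary quantity $q$ is a real statistic $S$, with positive values favouring $q=0$. Its *margin* is $m=(-1)^qS$. We use two operations on soft decisions.

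- To *combine* $S_1,\dots,S_N$ is to form $\min_i|S_i|\prod_i\operatorname{sgn}(S_i)$. This is a soft decision on the sum of the corresponding quantities modulo 2.
- To *clip* $S$ at $x>0$ is to replace it by the nearest point of $[-x,x]$.

### 2.4. *Construction of the Classifier*

We work in model (5). Assume that $c_r$ is non-decreasing and lies in $[2,8]$ for $r\ge\ell_0$. Take an integer $N\ge A$ and set

$$\ell_k=\ell_0N^k,\qquad \rho_k=\rho(c_{\ell_k}),\qquad b_N=2\log\{52(1+\log N)\}.$$

We require that

$$\ell_0\le L/N^{17},\qquad b_N\le\rho_0\log N. \tag{7}$$

Let $K$ be the largest integer with $\ell_K\le L/N^{17}$. For $0\le k\le K$ define

$$x_k=\log(L/\ell_k)-2+\sum_{j<k}(\rho_j\log N-b_N). \tag{8}$$

These numbers lie between 1 and $\log L$.

#### 2.4.1. *Parities of blocks*

We construct a soft decision on the parity of each block of length $\ell_k$, using only pairs inside that block. For $k=0$ it is the constant $\log(L/\ell_0)$.

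For the recursive step write $\ell=\ell_k$, and divide $[0,N\ell]$ into the subblocks $[(i-1)\ell,i\ell]$, with soft decisions $S_i$. Put $\nu_i=\min(i-1,N-i)$, and consider the pairs that straddle subblock $i$:

$$(i-1-\nu_i)\ell\le s<(i-1)\ell,\qquad i\ell<t\le(i+\nu_i)\ell .$$

Summing over these pairs, define

$$X_i=c_{\ell}\sum\frac{D_{st}}{(t-s)^2},\qquad v_i=c_{\ell}\sum\frac1{(t-s)^2}. \tag{9}$$

Replace each $S_i$ by $S_i+v_i/2-|X_i|$, combine the $N$ results, and clip at $x_{k+1}+2\log2$.

#### 2.4.2. *From parities to states*

Parities determine the states at the ends of the blocks only up to an interchange of 0 and 1. The directions of the jumps resolve this ambiguity.

Write $\ell=\ell_K$, $x=x_K$ and $M=\lceil50AxL/\ell\rceil$. Divide $[0,3M\ell]$ into $3M$ blocks of length $\ell$. Let $S_b$ be their soft decisions, clipped at $x$, and put $\hat q_b=\mathbf 1\{S_b<0\}$.

Group the blocks into $M$ consecutive triples. For the $j$th triple let $U_j=2\sum D_{st}/(t-s)^2$, where the sum is over $(3j-3)\ell\le s<(3j-2)\ell$ and $(3j-1)\ell<t\le3j\ell$. Define

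$$T(q)=\sum_{j=1}^M q_{3j-1}(-1)^{q_1+\dots+q_{3j-2}}\,U_j,\qquad S^+=\operatorname{sgn}\{T(\hat q)\}\min_b|S_b| .$$

Let $S^-$ be the same statistic computed with time reversed. The classifier reports $\hat\theta_0=0$ if $S^++S^->0$, and $\hat\theta_0=1$ otherwise.

*Proposition 1.* Under the assumptions of this subsection, the classifier has error probability at most $Cx_K^2\exp(-x_K)$, where $C$ depends only on $A$ and $N$.

## 3. THE OPTIMAL ERROR RATE

### 3.1. *Main Theorem*

We impose three conditions:

$$\xi g(\xi)\ \text{ is non-decreasing on }(0,1/A]; \tag{10}$$

$$g(\xi')\le A\,g(\xi)\qquad\text{for }0<\xi\le\xi'\le\pi; \tag{11}$$

$$a^2\le A\,g(\xi)\qquad\text{for }0<\xi\le\pi. \tag{12}$$

With $I$ and $\rho$ as in equation (2), define

$$R(\lambda)=\int_{1/L}^{\pi}\rho\{\lambda I(\xi)\}\,\frac{d\xi}{\xi}.$$

*Theorem 1.* In the model of Section 2.1, assume conditions (10)–(12). For each $\eta\in(0,1)$ there is a constant $C$, depending only on $A$ and $\eta$, such that

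$$(1-\eta)\,R(1-\eta)-C\ \le\ -\log\varepsilon^*\ \le\ (1+\eta)\,R(1+\eta)+C. \tag{13}$$

The first inequality is achieved by a randomized rule that uses only differences of observations within distance $CL\log L$ of the origin.

*Remark 1.* Condition (10) says that at low frequencies the noise is no redder than $1/f$. Condition (11) says that, up to a constant, it is no bluer than white. Both hold, for some $A$, for every smooth positive spectrum and for its product with $\xi^{\alpha-1}$, $0<\alpha\le1$. Condition (12) excludes amplitudes so large that a single observation is decisive.

*Remark 2.* Because the rule is local, the theorem also applies to a finite record, away from its ends. Given the covariances of the differences, the rule takes a number of operations polynomial in $L$.

### 3.2. *A Critical Amplitude in 1/f Noise*

For a fixed spectrum we can dispense with monotonicity.

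*Corollary 1.* Fix $A$, $a$ and $g$. Suppose that $\inf g>0$, that $g$ is bounded outside every neighbourhood of 0, and that $\xi g(\xi)\to h\in[0,\infty]$ as $\xi\downarrow0$. Put $a_{\rm c}=\sqrt{2\pi h}$. As $L\to\infty$:

(a) if $a<a_{\rm c}$, then $\liminf\varepsilon^*>0$;

(b) if $a_{\rm c}\le a\le2a_{\rm c}$, then $\varepsilon^*=L^{-(a/a_{\rm c}-1)^2+o(1)}$;

(c) if $a\ge2a_{\rm c}$, then $\varepsilon^*=L^{-1+o(1)}$.

Thus $1/f$ is the boundary for this problem. With $h=0$, as for short-range and ordinary long-range dependence, every fixed amplitude gives exponent 1. With $h=\infty$, as for random walk drift, no fixed amplitude gives consistency.

The level of $1/f$ noise is often reported as the Allan variance $\sigma_{\rm A}^2$, which is half the mean-squared difference between adjacent long averages. In our normalization $\sigma_{\rm A}^2=(2h/\pi)\log2$, so that

$$a_{\rm c}=\frac{\pi}{\sqrt{\log 2}}\,\sigma_{\rm A}\approx3.77\,\sigma_{\rm A}.$$

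### 3.3. *Long-range Dependence*

Autocovariances that decay as $k^{-\alpha}$ correspond to the spectrum $\xi^{\alpha-1}$. Theorem 1 covers this family uniformly in $\alpha$.

*Corollary 2.* Fix $A$, let $g(\xi)=|\xi|^{\alpha-1}$ with $0\le\alpha\le1$, and let $a$ be bounded.

(a) Fix $\alpha>0$. Then $\varepsilon^*\to0$ if and only if $La^{2/\alpha}\to\infty$, and in that case $\varepsilon^*=(La^{2/\alpha})^{-1+o(1)}$.

(b) If $a$ is fixed, $L\to\infty$ and $\alpha\log L\to\beta<\infty$, then

$$-\frac{\log\varepsilon^*}{\log L}\to\int_0^1\rho(a^2e^{\beta s}/\pi)\,ds .$$

Part (a) is what the accuracy of locating one jump would suggest. It can, however, set in very slowly. The band in which $2<I<8$ spans a frequency ratio of $4^{1/\alpha}$, which is about $10^6$ for $1/f^{0.9}$ noise.

## 4. LOWER BOUNDS FOR THRESHOLD ESTIMATORS

A wavelet estimate at time 0 depends only on coefficients whose wavelets cover 0. In the middle of a long dwell, the fine scale coefficients of this kind are pure noise. The classifier of Section 2 instead learns the state from fine scale evidence at distant jumps. The next theorem shows that in $1/f$ noise this difference is decisive.

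Take $g$ to be integrable, so that the $Y_t$ themselves are defined. For a constant $B\ge1$, assume that

$$a^2/g(\xi)\le B(\xi+1/L),\qquad0<\xi\le\pi. \tag{14}$$

We consider two kinds of rule. The first consists of estimators $F$ of $a\theta_0$ such that

$$|F(Y+\delta)-F(Y)|\le B\sum_t\frac{|\delta_t|}{1+|t|} \tag{15}$$

for every finitely supported $\delta$.

Soft thresholding with any non-random thresholds is of this kind, for bounded compactly supported wavelets and any number of levels. To see this, note that at scale $2^j$ only boundedly many basis vectors cover 0. They have height $O(2^{-j/2})$ and support of length $O(2^j)$. Soft thresholding is a contraction, so $\delta_t$ receives weight $O(2^{-j})$ from each scale with $|t|=O(2^j)$, and summing over $j$ gives inequality (15). Averaging over shifts preserves the inequality, so the translation invariant version (Coifman and Donoho, 1995) is included.

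For the second kind, call a finite orthonormal family of sequences a *cone* if each member $\psi$ has a scale $2^j$, $j\ge0$, and:

- there are at most $B$ members at each scale;
- $\psi$ vanishes outside $[-B2^j,B2^j]$ and satisfies $|\psi_t|\le B2^{-j/2}$;
- its first difference has Euclidean norm $\|\nabla\psi\|\le B2^{-j}$;
- all but at most $B$ members of the family sum to 0.

The basis vectors that cover 0 in an ordinary discrete wavelet transform form a cone, provided that the wavelet has compact support and is sufficiently smooth.

*Theorem 2.* In the model of Section 2.1, let $g$ be integrable and satisfy condition (14). There is a $c>0$, depending only on $A$ and $B$, such that:

(a) every $F$ satisfying inequality (15) has $E(F-a\theta_0)^2\ge ca^2$;

(b) every classifier that depends only on the coefficients of $Y$ in a cone has error probability at least $c$.

Part (b) allows hard or soft thresholding followed by rounding.

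For an example, take $g(\xi)=h/\max(|\xi|,\xi_0)$, which is stationary $1/f$ noise with a cut-off $\xi_0\le1/L$. For fixed $a$ and $h$, both theorems apply with constants independent of $L$. If $a^2>2\pi h$, the estimator $a\hat\theta_0$ has mean-squared error that decays as a power of $L$. The mean-squared error of level-dependent soft thresholding does not decay at all.

## 5. SOME FURTHER REMARKS

Theorem 1 determines the error rate on a logarithmic scale. It does not give the leading constant, and it does not decide whether $\varepsilon^*\to0$ at exactly $a=a_{\rm c}$. The constants in Section 2.4 were chosen to simplify the proof, and we make no claim about performance at practical sample sizes.

Theorem 2 treats translation invariant soft thresholding under squared error. It treats arbitrary post-processing only for the ordinary transform with smooth wavelets. A translation invariant estimate that is then rounded is not covered.

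We have assumed two states, Markov switching and known parameters. Several conductance levels, heavy-tailed dwell times, and the worst case over signals with a given number of jumps are all left open. So are spectra that vanish at the origin, where low frequencies help to locate a jump and we do not expect formula (3) to hold.

## APPENDIX A: PROOFS AND DETAILS

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities permitted in the result being proved.

### A.1. *Comparison of Experiments*

For finitely supported $\delta$, put

$$\|\delta\|_*^2=\frac{a^2}{2\pi}\int_{-\pi}^{\pi}\frac{|\hat\delta|^2}{g}.$$

By the Cauchy–Schwarz inequality, $a^2\langle b,\delta\rangle^2\le\|\delta\|_*^2\operatorname{var}(\sum b_tz_t)$. Hence the laws of the data under the signals $\theta$ and $\theta+\delta$ differ by a Gaussian shift of Mahalanobis length at most $\|\delta\|_*$. For any test between them,

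$$\text{the sum of the two error probabilities is at least }2\Phi(-\|\delta\|_*/2). \tag{16}$$

One consequence will be used several times. The event $\{\theta_{-1}=0,\theta_1=1\}$ has probability at least $c/L$. On this event, given all $\theta_t$ with $t\ne0$, each value of $\theta_0$ has probability at least $\frac13$. Applying result (16) with $\delta$ the unit vector at 0 gives

$$\varepsilon^*\ge c/L, \tag{17}$$

where $c$ depends only on $A$ and an upper bound for $a^2/g$.

*Proof of lemma 1.* For part (a), take finitely many coefficients $b_{st}$, and let $\hat b_r$ be the transform of $(b_{s,s+r})_s$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\begin{aligned}
\operatorname{var}\Big\{\sum b_{st}\frac{z_t-z_s}{a}\Big\}
&=\frac1{2\pi a^2}\int\Big|\sum_r\hat b_r(\xi)(e^{\mathrm ir\xi}-1)\Big|^2g\\
&\le\frac1{2\pi}\int\Big(\sum_r\frac{r^2|\hat b_r|^2}{c_r}\Big)\frac{wg}{a^2}
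\ \le\ \sum b_{st}^2\frac{(t-s)^2}{c_{t-s}} .
\end{aligned}$$

The noise covariance of the observed differences is therefore dominated by that in model (5). We add independent Gaussian noise to make up the difference.

For part (b), both experiments are finite dimensional Gaussian shifts. Let $J$ be the information matrix of $Y$, and $J'$ that of the supplemented difference model. Then

$$\delta^{\rm T}J\delta\le\|\delta\|_*^2\le\frac1{2\pi}\int|\hat\delta|^2(w+\mu)=\delta^{\rm T}J'\delta .$$

Multiply the sufficient statistic, which is $N(J'\delta,J')$, by $JJ'^{-1}$. The result has mean $J\delta$ and covariance $JJ'^{-1}J\le J$. Adding noise produces the sufficient statistic of the first experiment; compare Hansen and Torgersen (1974). □

### A.2. *Proof of Proposition 1*

#### A.2.1. *A loss function for soft decisions*

For $\frac12\le\tau\le1$, define the non-increasing function

$$\chi_\tau(m)=\min\{e^{-\tau m},\,e^{-(1-\tau)m}\}.$$

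It equals $e^{-\tau m}$ for $m\ge0$ and $e^{(1-\tau)|m|}$ for $m\le0$.

*Lemma 2.*

(a) If decisions with margins $m_i$ are combined, the resulting margin $m$ satisfies $\chi_\tau(m)\le\sum_i\chi_\tau(m_i)$.

(b) Suppose that $E\chi_\tau(m)\le e^{-\tau x}$ with $x>0$, and that $\frac12\le\tau'\le\tau$. After clipping at $x$, the margin $m'$ satisfies $E\chi_{\tau'}(m')\le2e^{-\tau'x}$.

(c) Let $S$ be a soft decision on a parity $q$, with margin $m$. Suppose that, given $\theta$ and $S$, the variable $X$ is normal with mean $\mu v$ and variance at most $v$, where $|\mu|\le1$. Then the margin $m'$ of $S+v/2-|X|$ satisfies

$$E\{\chi_\tau(m')\mid\theta,S\}\le\begin{cases}2\chi_\tau(m)\,e^{-\tau(1-\tau)v/2}&\text{if }|\mu|=q,\\ 2\chi_\tau(m)\,e^{2v}&\text{in every case.}\end{cases}$$

*Proof.* In part (a), $m=\min|m_i|\prod\operatorname{sgn}(m_i)$. If $m\ge0$, the $m_i$ of least modulus is at most $m$. If $m<0$, some $m_i$ is negative, and that $m_i$ is at most $m$. Thus $m\ge\min m_i$.

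In part (b), we have $|m'|\le x$ and $m'\ge\min(m,x)$. Therefore

$$\chi_{\tau'}(m')\le e^{(\tau-\tau')x}\chi_\tau(m')\le e^{(\tau-\tau')x}\{\chi_\tau(m)+e^{-\tau x}\},$$

and we take expectations.

In part (c), $m'=m+Z$ with $Z=(-1)^q(v/2-|X|)$. Take $\sigma=\tau$ if $m\ge0$, and $\sigma=1-\tau$ otherwise. Then $\chi_\tau(m')\le\chi_\tau(m)e^{-\sigma Z}$. All expectations below are conditional on $\theta$ and $S$.

- If $q=\mu=0$, then $Ee^{-\sigma Z}\le2\exp(-\sigma v/2+\sigma^2v/2)$.
- If $q=|\mu|=1$, then $Z\ge\mu X-v/2$, which gives the same bound without the factor 2.
- In every case $-Z\le v/2+|X|$, which gives $Ee^{-\sigma Z}\le2e^{2v}$.

Since $\sigma(1-\sigma)=\tau(1-\tau)$ for both choices of $\sigma$, the result follows. □

#### A.2.2. *The recursion*

Put $\tau_k=(2/c_{\ell_k})^{1/2}$. This sequence is non-increasing and lies in $[\frac12,1]$. Since $1/\tau_k=1+\sqrt{\rho_k}$,

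$$\tau_k(1-\tau_k)\,c_{\ell_k}/2=\sqrt{\rho_k},\qquad(1-\sqrt{\rho_k})/\tau_k=1-\rho_k. \tag{18}$$

*Lemma 3.* For $0\le k\le K$, the margin of a block of length $\ell_k$ satisfies $E\chi_{\tau_k}(m)\le\exp(-\tau_kx_k)$.

*Proof.* For $k=0$, the parity is 1 with probability at most $\ell_0/L$. The expectation is therefore at most $2(\ell_0/L)^{\tau_0}\le\exp(-\tau_0x_0)$.

Assume the result for some $k<K$, and write $\ell=\ell_k$ and $\tau=\tau_k$. We first bound the quantities $v_i$ of equation (9). We have

$$\int_0^y\!\!\int_0^y\frac{ds\,dt}{(p+s+t)^2}=\log\frac{(p+y)^2}{p(p+2y)},$$

which lies between $\log\{(p+y)/2p\}$ and $\log\{(p+y)/p\}$. With $y=\nu_i\ell$, the sum $v_i/c_\ell$ lies between the integrals for $p=\ell+2$ and $p=\ell$. Hence

$$c_\ell\log\{(\nu_i+1)/6\}\le v_i\le8\log N. \tag{19}$$

No pair used in $X_i$ lies inside subblock $i$. Given $\theta$ and $S_i$, the variable $X_i$ is therefore normal. Its mean has modulus at most $v_i$, and its variance is at most $v_i$ because $c_{t-s}\ge c_\ell$.

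Let $H_i$ be the event that some other subblock contains a switch. Off $H_i$, the mean of $X_i$ is exactly $v_i(\theta_{i\ell}-\theta_{(i-1)\ell})$. By lemma 2(c) and expressions (18) and (19), the updated margin satisfies

$$E\{\chi_\tau(m_i')\mid\theta,S_i\}\le\chi_\tau(m_i)\big\{12(\nu_i+1)^{-\sqrt{\rho_k}}+2N^{16}\mathbf 1_{H_i}\big\}.$$

The margin $m_i$ depends only on the path and noise inside subblock $i$. Given these, $H_i$ has probability at most $N\ell/L\le N^{-17}$, by the Markov property and reversibility.

Each value of $\nu_i$ occurs at most twice, and

$$\sum_{j=1}^Nj^{-\sqrt{\rho_k}}\le N^{1-\sqrt{\rho_k}}\sum_{j=1}^Nj^{-1}\le N^{1-\sqrt{\rho_k}}(1+\log N).$$

By lemma 2(a), the combined margin thus satisfies

$$E\chi_\tau(m)\le26(1+\log N)\,N^{1-\sqrt{\rho_k}}\,e^{-\tau x_k}\le\exp\{-\tau(x_{k+1}+2\log2)\}.$$

The last step uses equations (8) and (18) and $1/\tau\le2$. Lemma 2(b) with $\tau'=\tau_{k+1}$ completes the induction, because $2\exp(-2\tau_{k+1}\log2)\le1$. □

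#### A.2.3. *Completion of proof*

We use the notation of Section 2.4.2. By lemmas 3 and 2(b), the clipped decisions have $Ee^{-m_b/2}\le2e^{-x/2}$.

Let $q$ be the vector of true parities. Then $(-1)^{\theta_0}T(q)=\sum_jV_j$, where

$$V_j=q_{3j-1}(-1)^{\theta_{(3j-2)\ell}}\,U_j .$$

Let $v$ be the sum of the weights $2/(t-s)^2$ in $U_j$, so that $\frac29\le v\le2$. If $q_{3j-1}=0$, then $V_j=0$. Otherwise, given $\theta$, the variable $V_j$ is normal with variance at most $v$ and mean at least $-v$. Its mean equals $v$ if the two outer blocks of the triple contain no switch.

Condition on the state at the start of the triple. With probability at least $\ell/(2AL)$, there is exactly one switch and it falls in the middle block. With probability at most $2(\ell/L)^2$, there are switches in both the middle block and an outer block. The conditional expectation of $e^{-V_j/2}$ is therefore at most

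$$1-\frac{\ell}{2AL}(1-e^{-3v/8})+2\Big(\frac\ell L\Big)^2e^{5v/8}\le1-\frac{\ell}{50AL},$$

since $\ell/L\le N^{-17}\le1/(400A)$. The Markov property and the choice of $M$ now give $P(\sum V_j\le0)\le e^{-x}$.

Let $m^+$ be the margin of $S^+$ as a decision on $\theta_0$. There are three cases.

- If some $m_b\le0$, then $m^+\ge-|m_b|=m_b$.
- If all $m_b>0$ and $\sum V_j>0$, then $\hat q=q$ and $m^+=\min m_b$.
- Otherwise $\sum V_j\le0$, and we use $m^+\ge-x$.

It follows that

$$Ee^{-m^+/2}\le\sum_bEe^{-m_b/2}+e^{x/2}P\Big(\sum V_j\le0\Big)\le(6M+1)e^{-x/2}.$$

By reversibility the same bound holds for the margin $m^-$ of $S^-$. The two margins are independent given $\theta_0$, and each value of $\theta_0$ has probability at least $1/(1+A)$. An error requires $m^++m^-\le0$, so its probability is at most

$$E\,e^{-(m^++m^-)/2}\le(1+A)(6M+1)^2e^{-x}.$$

Finally $M\le Cx$, because $L/\ell\le N^{18}$. □

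### A.3. *Proof of the First Inequality in Theorem 1*

Let $\ell_*$ be the least integer $\ell\ge A$ with $(1-\eta)I(1/\ell)\ge2$, or $\infty$ if there is none. By condition (10), $I$ is non-increasing on $(0,1/A]$. Frequencies above $1/\ell_*$ therefore contribute at most $\log(2\pi A)$ to $R(1-\eta)$.

Put $H=\lceil21A/\eta\rceil$ and $\ell_0=H\ell_*$. Choose $N\ge A$, depending only on $A$ and $\eta$, so that

$$b_N\le\tfrac12\eta\,\rho(2+\eta)\log N. \tag{20}$$

If $\ell_0>L/N^{17}$, then $R(1-\eta)\le C$ and there is nothing to prove. Otherwise set $c_r=0$ for $r<\ell_0$, and

$$c_r=\min\{8,\ (1-\eta/2)\,I(H/r)\},\qquad r\ge\ell_0 .$$

For $r\ge\ell_0$ this sequence is non-decreasing and at least $2+\eta$. Thus conditions (7) hold.

We check that $w\le a^2/g$, using the bound $\sum_{r\ge y}r^{-2}\le2/y$ for $y\ge1$.

Suppose first that $\xi\le1/\ell_*$, so that $I(\xi)\ge2$. For $r\le H/\xi$ we have $c_r\le(1-\eta/2)I(\xi)$. By identity (6),

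$$w(\xi)\le(1-\eta/2)\,\pi\xi I(\xi)+64\xi/H\le\pi\xi I(\xi)=a^2/g(\xi).$$

If instead $\xi>1/\ell_*$, condition (11) gives

$$w(\xi)\le\frac{64}{\ell_0}\le\frac{2\pi}{A\ell_*}\le\frac{a^2}{A\,g(1/\ell_*)}\le\frac{a^2}{g(\xi)} .$$

Lemma 1(a) now allows us to run the classifier, and proposition 1 applies.

For $k\ge1$ and $1/(\ell_*N^k)\le\xi\le1/(\ell_*N^{k-1})$, monotonicity gives $\rho_k\ge\rho\{(1-\eta)I(\xi)\}$. These intervals, for $1\le k<K$, cover $[1/L,1/\ell_*]$ apart from a range of logarithmic length at most $\log(HN^{19})$. By expressions (8) and (20),

$$x_K\ge(1-\eta/2)\sum_{k<K}\rho_k\log N\ge(1-\eta/2)\,R(1-\eta)-C .$$

Since $x^2e^{-x}\le Ce^{-(1-\eta/2)x}$, the first inequality in expression (13) follows. The rule uses only observations within distance $3M\ell_K\le CL\log L$ of the origin. □

### A.4. *Proof of the Second Inequality in Theorem 1*

#### A.4.1. *Reduction to one jump*

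Let $d$ be the largest integer in $[A,L]$ with $I(1/d)\le8$. If there is none, then $R(1+\eta)\ge\log(L/A)$, and inequality (17) proves the result. Otherwise

$$R(1+\eta)\ge\log\frac{L}{d+1}+R_d,\qquad R_d=\int_{1/d}^{1/A}\rho\{(1+\eta)I(\xi)\}\frac{d\xi}\xi . \tag{21}$$

Inequality (17) also suffices when $d$ is bounded. We may therefore assume that $d$ exceeds any given constant depending on $A$ and $\eta$.

Put $\eta'=\eta/8$ and $H=\max(A,1/\eta')$. Define

$$c_r=(1+\eta')\min\{8,\ I(1/(Hr))\},$$

and then increase $c_1$ by $A/\{4\sin^2(1/(2H))\}$. We claim that

$$a^2/g\le w+8\pi A/d . \tag{22}$$

For $\xi\le1/d$ this follows from condition (11). For $\xi>1/H$ it follows from condition (12) and the increase in $c_1$.

In the remaining range, $I(\xi)\le8$ and $c_r\ge(1+\eta')I(\xi)$ whenever $r\ge1/(H\xi)$. The terms of the series (6) with smaller $r$ total at most $\xi/H$. Hence

$$w(\xi)\ge(1+\eta')\,\xi I(\xi)\,(\pi-\xi/2-1/H)\ge\pi\xi I(\xi),$$

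which proves the claim.

For $1\le u\le d$, consider the path $\theta_t=\mathbf 1\{t\ge u\}$, $0\le t\le d$. Each such path has probability at least $c/L$. The law of the signal outside $[0,d]$ is the same for all of them, and we reveal that part of the signal.

By lemma 1(b) we may pass to the supplemented difference model. After subtracting known terms, $D_{st}$ has mean $\mathbf 1\{s<u\le t\}$. Write $P_u$ for the resulting law.

Call a pair *short* if $t-s\le d$. Call the other pairs, together with the supplementary observations, the *remainder*. For each length $r>d$, at most $2d$ pairs have different means under two given positions, and $c_r\le9$. In the remainder, the squared Mahalanobis distance between any two positions is therefore at most $18+8\pi A$.

#### A.4.2. *A weakened jump cannot be located*

Put $\kappa=2/(1+\eta')$. Define $\tilde P_u$ from $P_u$ by multiplying the mean of each short pair of length $r$ by $\min\{1,(\kappa/c_r)^{1/2}\}$.

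*Lemma 4.* There is an $\epsilon>0$, depending only on $A$ and $\eta$, such that for $d\ge1/\epsilon$ every estimator $\hat u$ satisfies

$$d^{-1}\sum_u\tilde P_u(|\hat u-u|>\epsilon d)\ge\tfrac34 .$$

*Proof.* Let $Q$ be the law under which the short pairs have mean 0 and the remainder is distributed as for $u=1$. Put $\Lambda_u=d\tilde P_u/dQ$. For $1\le\ell\le d$, let $\Lambda_u^\ell$ be the factor of $\Lambda_u$ that comes from the remainder and the short pairs of length greater than $\ell$.

Exactly $r$ pairs of length $r$ satisfy $s<u\le t$. Under $\tilde P_u$, the variable $\log\Lambda_u^\ell$ is therefore $N(W_\ell/2,W_\ell)$, where

$$W_\ell\le C+\kappa\sum_{\ell<r\le d}r^{-1}\le C+\kappa\log(d/\ell).$$

Its increments in $\ell$ are independent.

Fix $\sigma>0$ so that $\beta=(1+\sigma)\kappa/2<1$. As $\ell$ decreases, $(\Lambda_u^\ell)^\sigma\exp\{-\sigma(1+\sigma)W_\ell/2\}$ is a $\tilde P_u$-martingale with mean 1. By the maximal inequality there is a constant $C_1$ for which

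$$G_u=\{\Lambda_u^\ell\le C_1(d/\ell)^\beta\ \text{ for }1\le\ell\le d\}$$

has $\tilde P_u(G_u)\ge\frac78$.

If $|u-u'|=\ell\ge1$, no pair of length at most $\ell$ straddles both positions. Under $Q$, the factors of $\Lambda_u$ and $\Lambda_{u'}$ from those lengths are thus independent of each other and of the other factors, and each has mean 1. Consequently

$$E_Q(\Lambda_u\Lambda_{u'}\mathbf 1_{G_u})\le C_1(d/\ell)^\beta E_Q\Lambda_{u'}^\ell=C_1(d/\ell)^\beta .$$

For $u'=u$, the same argument with $\ell=1$ gives the bound $e^2C_1d^\beta$, because the factor from length 1 has second moment at most $e^\kappa$.

Two positions within $\epsilon d$ of $\hat u$ are within $2\epsilon d$ of each other. By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\frac1d\sum_u\tilde P_u(|\hat u-u|\le\epsilon d,\ G_u)
&=E_Q\Big(\frac1d\sum_{u:\,|u-\hat u|\le\epsilon d}\Lambda_u\mathbf 1_{G_u}\Big)\\
&\le\Big\{\frac1{d^2}\sum_{|u-u'|\le2\epsilon d}E_Q(\Lambda_u\Lambda_{u'}\mathbf 1_{G_u})\Big\}^{1/2}
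\le C\epsilon^{(1-\beta)/2}.
\end{aligned}$$

Choose $\epsilon$ to make the last expression at most $\frac18$. □

#### A.4.3. *Completion of proof*

The squared Mahalanobis distance between $P_u$ and $\tilde P_u$ is

$$\Delta=\sum_{r\le d}r^{-1}(\sqrt{c_r}-\sqrt\kappa)_+^2 .$$

Under $\tilde P_u$, the variable $\log(d\tilde P_u/dP_u)$ is $N(\Delta/2,\Delta)$. It is at most $\Delta/2+\sqrt\Delta$ with probability at least $\frac34$. Intersecting this event with the event in lemma 4 and changing measure gives

$$d^{-1}\sum_uP_u(|\hat u-u|>\epsilon d)\ge\tfrac12\exp(-\Delta/2-\sqrt\Delta). \tag{23}$$

To bound $\Delta$, take $r\ge2$ and write $I_r=I(1/(Hr))$. Then

$$\tfrac12(\sqrt{c_r}-\sqrt\kappa)_+^2=\frac{\big[(1+\eta')\{\min(8,I_r)/2\}^{1/2}-1\big]_+^2}{1+\eta'}\le(1+\eta/2)\,\rho\{(1+\eta)I_r\}.$$

When $(1+\eta)I_r\le8$, this follows from $(1+\eta')^2\le1+\eta$. Otherwise it follows from $(1+2\eta')^2/(1+\eta')\le1+4\eta'$.

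The sequence $\rho\{(1+\eta)I_r\}$ is monotone and bounded by 1, and the term $r=1$ of $\Delta$ is bounded. Comparison with an integral gives $\Delta/2\le(1+\eta/2)R_d+C$. Since $\sqrt\Delta\le\eta\Delta/6+C$,

$$\Delta/2+\sqrt\Delta\le(1+\eta)R_d+C. \tag{24}$$

Now take a classifier with error probability $\varepsilon$, and apply its translates at $0,\dots,d$. Let $\hat u$ index the one-jump path nearest to its output in Hamming distance. When the true path has index $u$, the classifier makes at least $|\hat u-u|/2$ errors. By inequalities (23) and (24),

$$(d+1)\,\varepsilon\ \ge\ \frac{cd}{L}\cdot\frac{\epsilon d}{2}\,\exp\{-(1+\eta)R_d\}.$$

Thus $-\log\varepsilon^*\le\log(L/d)+(1+\eta)R_d+C$. Together with inequality (21), this completes the proof of theorem 1. □

### A.5. *Proofs of the Corollaries*

Increasing $g$ cannot decrease $\varepsilon^*$, because independent noise can be added to the data.

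For corollary 1, suppose first that $0<h<\infty$, and take $0<h_-<h<h_+$. There are spectra $g_-\le g\le g_+$ that equal $h_\pm/|\xi|$ near 0 and are positive constants elsewhere. They satisfy conditions (10)–(12), after $A$ has been enlarged if necessary, and for them

$$R(\lambda)=\rho\{\lambda a^2/(\pi h_\pm)\}\log L+O(1).$$

Apply theorem 1 and let $L\to\infty$. Then let $\eta\to0$ and $h_\pm\to h$. This proves parts (b) and (c).

For part (a), including the case $h=\infty$, choose $h_-<h$ and $\eta$ so that $(1+\eta)a^2\le2\pi h_-$. Then $R(1+\eta)$ is bounded for $g_-$. If $h=0$, use $g_+$ with $8\pi h_+<a^2$, together with inequality (17).

In corollary 2, conditions (10)–(12) hold uniformly, again after enlarging $A$, and $I(\xi)=a^2\xi^{-\alpha}/\pi$. For fixed $\alpha>0$ and $\lambda$,

$$R(\lambda)=\max\{0,\log(La^{2/\alpha})\}+O(1),$$

which gives part (a). Part (b) follows by substituting $\xi=L^{-s}$ and using the continuity of $\rho$. □

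### A.6. *Proof of Theorem 2*

Rounding $F$ shows that its mean-squared error is at least $a^2\varepsilon^*/4$. By inequality (17), we may therefore assume in both parts that $L$ exceeds any given constant.

By condition (14), the inequality $|\xi|\le(\pi/2)|e^{\mathrm i\xi}-1|$ and the Cauchy–Schwarz inequality, every finitely supported $b$ satisfies

$$\|b\|_*^2\le C\big(\|b\|\,\|\nabla b\|+\|b\|^2/L\big). \tag{25}$$

Put $d=\lfloor L/8\rfloor$. On $[-3d,3d]$, consider the zero path and the $d^2$ pulses $\delta=\mathbf 1_{[s,t]}$ with $-2d\le s<-d$ and $d<t\le2d$. The zero path has probability at least $c$, and each pulse has probability at least $c/d^2$. The law of the signal outside the interval is the same for all these paths.

It is thus enough to bound below the sum of the risks at $\theta$ and $\theta+\delta$, uniformly over these pulses and over signals $\theta$ that vanish on $[-3d,3d]$.

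For part (a), put $\epsilon=1/(16B)$ and assume that $\epsilon d\ge1$. Let $b$ equal 1 on $[s,t]$ and fall linearly to 0 over $\lceil\epsilon d\rceil$ points on each side. Then $\|b\|_*\le C$ by inequality (25). Also, by inequality (15),

$$|F(a\theta+a\delta+z)-F(a\theta+ab+z)|\le4B\epsilon a=a/4 .$$

By result (16), at least one of two statements holds. Either $F>3a/8$ with probability at least $c$ under $\theta$, or $F\le3a/8$ with probability at least $c$ under $\theta+b$. In the second case, $F\le5a/8$ with probability at least $c$ under $\theta+\delta$. In either case one of the two risks is at least $ca^2$.

For part (b), let $b=\sum\langle\psi,\delta\rangle\psi$, where the sum is over the cone. The coefficients in the cone have the same law under $\theta+\delta$ as under $\theta+b$. At scale $2^j$,

$$|\langle\psi,\delta\rangle|\le C2^{-j/2}\min(2^j,L),\qquad\|\psi\|_*^2\le C(2^{-j}+1/L).$$

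Each term of $b$ therefore has $\|\cdot\|_*$-norm at most $C\min\{1,(L2^{-j})^{1/2}\}$. The term vanishes if $B2^j\le d$ and $\psi$ sums to 0. Summing the remaining terms gives $\|b\|_*\le C$, and result (16) completes the proof. □
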